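# Global Linear Convergence of a Derandomized Evolution Strategy on Functions Within a Constant Factor of a Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider objective functions on $[0,1]^d$ which, up to a monotone transformation, are within a factor $\kappa$ of an unknown polynomial of degree at most $D$ with minimum $0$. They may be discontinuous and have infinitely many local minima, degenerate curved valleys and non-isolated optima. Given $D$ and $\kappa$, a deterministic rank-based algorithm reduces the polynomial to $\varepsilon$ times its maximum in $C(d,D)\,\kappa^{d/2}\log(2/\varepsilon)$ evaluations. The bound is global, non-asymptotic and independent of the coefficients. For fixed $d$, fixed $D\ge2$, large $\kappa$ and $\varepsilon\le1/\kappa$, it is optimal up to a factor $O(\log\kappa)$. A parameter-free variant converges linearly, at a function-dependent rate, when the polynomial is replaced by any real-analytic function with minimum $0$.

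## 1 Introduction

Decock and Teytaud [7] study the linear convergence of an evolution strategy on functions that need not be quasi-convex. They assume a unique optimum $x^*$, the conditioning inequality
$$K'\|x-x^*\|\le f(x)\le K''\|x-x^*\|,\tag{1}$$
and five conditions relating the level sets of $f$ to the mutations. Eq. 1 tolerates ruggedness, since it only fixes $f$ up to a bounded factor. But it forces the sublevel sets to be roughly round at all small scales. It excludes $(x_2-x_1^2)^2+x_1^{20}$, whose sublevel sets become arbitrarily thin relative both to their length and to their bending.

Later results on evolution strategies also concern round or ellipsoidal sublevel sets. They cover well-conditioned functions with controlled success probabilities [1], smooth scaling-invariant functions [24], ellipsoids [9], and local convergence to nondegenerate minima [10]. Partitioning methods [20, 2] tolerate ruggedness, but their guarantees are geometric, or nearly so, only if boundedly many cells per scale are near-optimal. This fails along a thin valley. For degenerate minima, gradient descent with adaptive steps is locally nearly linear on smooth functions with fourth-order growth [6]. Star-convex functions can be minimized in polynomial time from their values [17].

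Closer to our approach are methods that assume a finite-dimensional model of the ranking [19, 13] or use exact comparisons of linear forms [14]. Misspecified linear models are studied for bandits, with access to values: [16] treats additive errors, and [18] treats errors proportional to the optimality gap. The assumption of [18] is the closest to ours, but it requires the relative error to be small in terms of the number of features.

Here we replace the norm in Eq. 1 by an *arbitrary unknown nonnegative polynomial* of bounded degree, and allow an arbitrary ratio $K''/K'$. We drop the uniqueness of the optimum and all other conditions on level sets. On a known compact domain, linear convergence then holds with a rate that is uniform over the class. Up to a constant depending on dimension and degree, and a factor $\log \kappa$, no rugged polynomial is harder than a rugged sphere.

Section 2 describes the algorithm and the assumptions, for any finite-dimensional space of functions. Section 3 proves the main theorem. Section 4 applies it to polynomials, proves the lower bound, and treats smooth and analytic functions. Section 5 discusses extensions and limitations.

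## 2 A Slab Evolution Strategy

### The Objective Function

Let $\mathcal X$ be a compact domain, and let $V$ be an $n$-dimensional space of continuous real functions on $\mathcal X$. Both are known to the algorithm. The objective function $f:\mathcal X\to\mathbb R$ is accessed only by ranking points. It need not even be measurable.

Write a basis of $V$ as a map $\Phi:\mathcal X\to\mathbb R^n$. By John's theorem, the basis can be chosen so that the symmetric convex hull of $\Phi(\mathcal X)$ lies between the centered balls of radii $n^{-1/2}$ and $1$. Thus, for all $x\in\mathcal X$ and $a\in\mathbb R^n$,
$$\|\Phi(x)\|\le1,\qquad \|a\|\le\sqrt n\,\max_{\mathcal X}|\langle a,\Phi\rangle|.\tag{2}$$

### Conditioning

We assume that there is an unknown function $g=\langle\theta,\Phi\rangle\in V$, called the *gauge*, with $g\ge0$ on $\mathcal X$ and
$$f(x)\le f(y)\ \Longrightarrow\ g(x)\le\kappa\,g(y)\qquad\text{for all }x,y\in\mathcal X.\tag{3}$$
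The constant $\kappa\ge1$ is known. We write $g^*=\min g$ and $G=\max g$.

Eq. 3 holds with $\kappa=K''/K'$ whenever $K'g\le\varphi\circ f\le K''g$ for a nondecreasing function $\varphi$. Conversely, under Eq. 3 the function $\varphi(t)=\sup\{g(x):f(x)\le t\}$ satisfies $g\le\varphi\circ f\le\kappa g$.

### Good Sampling

The state of the algorithm is a positive definite $n\times n$ matrix $M$. With $\|v\|_M=(v^\top Mv)^{1/2}$, it defines the search region
$$S(M)=\{x\in\mathcal X:\|\Phi(x)\|_M\le1\}.$$
This is an ellipsoid in the space of features, but in $\mathcal X$ it may be curved or disconnected. Put
$$\delta=\frac1{4\sqrt n},\qquad h=\frac{\delta}{4\kappa}.$$

To each $M$ we associate a population $P(M)\subset\mathcal X$ of at most $k$ points, with the following property. For every $a\ne0$, and every $z\in S(M)$ that minimizes $\langle a,\Phi\rangle$ over $\mathcal X$, some $y\in P(M)$ satisfies both
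$$\|\Phi(y)-\Phi(z)\|_M\le\delta/2,\tag{4}$$
$$\langle a,\Phi(y)-\Phi(z)\rangle\le h\,\|a\|_{M^{-1}}.\tag{5}$$

**Algorithm 1.** The Slab Evolution Strategy, with precision $\varepsilon\in(0,1]$. Ties are broken arbitrarily.

Initialize $M\leftarrow I$ and repeat the following generation.

1. **Sampling.** If $P(M)$ is empty, stop. Otherwise evaluate $f$ on $P(M)$.
2. **Ranking.** Order the population so that $f(x_1)\le f(x_2)\le\cdots$.
3. **Selection.** Find the largest $\mu\ge1$ for which some $w\in\mathbb R^n$ satisfies
$$\|w\|_{M^{-1}}=1,\qquad\|w\|\le1/\varepsilon,\qquad|\langle w,\Phi(x_i)\rangle|\le\delta/2\quad(1\le i\le\mu).\tag{6}$$
If there is no such $\mu$, stop.
4. **Adaptation.** With such a vector $w$, set
$$M\leftarrow\frac{n}{n+1}\,M+\frac1{n+1}\,\frac{ww^\top}{\delta^2}.\tag{7}$$

On stopping, return an evaluated point $X$ with the smallest value of $f$.

### Discussion on Assumptions

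Eqs. 4 and 5 do not involve $f$, and Section 4 shows that they can always be met. So Eq. 3 is the only assumption on the objective function. On a cube, it covers the following cases.

| Objective function | Gauge | $\kappa$ |
|---|---|---|
| Any $f$ satisfying Eq. 1 | $\Vert x-x^*\Vert^2$ | $(K''/K')^2$ |
| Any polynomial $p$ | $p-\min p$ | $1$ |
| Sharp ridge $x_1^2+\vert x_2\vert$ | $x_1^4+x_2^2$ | $2$ |
| Rastrigin function | $\Vert x\Vert^2$ | $1+20\pi^2$ |
| $r\,p$, with $p\ge0$ a polynomial and $r$ any function with values in $[1,\kappa]$ | $p$ | $\kappa$ |

For large $\kappa$, comparing two points whose gauge values are close gives no information. Finite differences and line searches are therefore unreliable at every scale.

Several ingredients of Alg. 1 are classical. Eq. 7 is a parallel cut of the ellipsoid method [5], and a rank-one update in the style of covariance matrix adaptation [12]. For polynomial features, regions such as $S(M)$ are familiar from Christoffel functions [15]. What we believe to be new is the selection rule: keep the *longest* initial segment of the ranking that fits in a thin slab. This gives a valid cut without estimating $\theta$.

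## 3 Mathematical Analysis

**Main Theorem.** *Assume Eqs. 2–5. Alg. 1 stops after at most*
$$1+n\log_2(4\sqrt n/\varepsilon)$$
*generations of at most $k$ evaluations each. It evaluates a point $y$ with*
$$g(y)\le2g^*+\varepsilon G/\kappa,\tag{8}$$
*and its output satisfies $g(X)\le2\kappa g^*+\varepsilon G$.*

*If Alg. 1 is run successively with $\varepsilon=2^{-2^j}$, $j=0,1,\dots$, then the best point $X_N$ among the first $N$ evaluations satisfies*
$$g(X_N)\le2\kappa g^*+G\,2^{-N/(5nk)}\tag{9}$$
*as soon as $N/k$ exceeds a constant depending only on $n$. In particular, convergence is linear when $g^*=0$.*

**Proof:** We start with the idea. Some offspring $y$ is close to a minimizer of $g$, so $g(y)$ is small on the scale of the current ellipsoid. By Eq. 3, every point ranked before $y$ also has a small gauge. These points lie in a thin slab orthogonal to $\theta$. The algorithm may choose a quite different slab, but by maximality that slab also contains $y$, so the minimizer survives the cut. Each cut reduces a volume, and this cannot go on for long.

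We now give the details. We may assume $\theta\neq0$. Fix a minimizer $x^*$ of $g$.

**Step 1: bounding the number of generations.** Let $M'$ be the result of Eq. 7. Since $w^\top M^{-1}w=1$,
$$\frac{\det M'}{\det M}=\Big(\frac n{n+1}\Big)^n\Big(1+\frac1{n\delta^2}\Big)\ge\frac{17}{e}>4.$$
Also, $M'$ is a convex combination of $M$ and of a matrix of operator norm at most $\delta^{-2}\varepsilon^{-2}=16n/\varepsilon^2$. By induction, all eigenvalues of $M$ remain at most $16n/\varepsilon^2$. After $t$ updates we therefore have
$$4^t\le\det M\le(16n/\varepsilon^2)^n,$$
that is, $t\le n\log_2(4\sqrt n/\varepsilon)$. Every generation except the last performs an update.

**Step 2: keeping the minimizer in the search region.** Consider a generation that starts with $x^*\in S(M)$, and put $\tau=\|\theta\|_{M^{-1}}>0$. Eqs. 4 and 5, with $a=\theta$ and $z=x^*$, give $y\in P(M)$ with
$$\|\Phi(y)-\Phi(x^*)\|_M\le\delta/2,\qquad g(y)\le g^*+h\tau.\tag{10}$$
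Call the generation *decisive* if $\tau<\varepsilon\|\theta\|$ or $h\tau<g^*$. We claim that if it is not decisive, then it performs an update, after which $x^*\in S(M')$.

Suppose it is not decisive. Then $g(y)\le2h\tau$. Let $j$ be the rank of $y$. By Eq. 3,
$$0\le g(x_i)\le2\kappa h\tau=\delta\tau/2\qquad(1\le i\le j).$$
Moreover $\|\theta/\tau\|\le1/\varepsilon$. So $\theta/\tau$ satisfies Eq. 6 for the first $j$ points. Hence the algorithm does not stop, and it selects $\mu\ge j$.

Whichever vector $w$ it uses, we have $|\langle w,\Phi(y)\rangle|\le\delta/2$. The Cauchy–Schwarz inequality and Eq. 10 give
$$|\langle w,\Phi(x^*)\rangle|\le\delta/2+\|w\|_{M^{-1}}\|\Phi(x^*)-\Phi(y)\|_M\le\delta.$$
By Eq. 7,
$$\|\Phi(x^*)\|_{M'}^2\le\frac n{n+1}+\frac1{n+1}=1,$$
which proves the claim.

**Step 3: finding a good point.** Initially $S(I)=\mathcal X$ contains $x^*$. The algorithm stops by Step 1. So, by Step 2, it goes through a decisive generation with $x^*\in S(M)$. Let $y$ be the point of Eq. 10 in that generation.

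- If $h\tau<g^*$, then $g(y)\le2g^*$.
- If $\tau<\varepsilon\|\theta\|$, then Eq. 2 gives $h\tau\le h\varepsilon\sqrt n\,G\le\varepsilon G/\kappa$.

In both cases Eq. 8 holds. Later generations may lose $x^*$, but $f(X)\le f(y)$ regardless. Eq. 3 then gives the bound on $g(X)$.

**Step 4: summing over restarts.** Run number $j$ uses at most $k(A+n2^j)$ evaluations, where $A=1+n\log_2(4\sqrt n)$. Let $J$ be the last run completed within $N$ evaluations. Then
$$N\le k\big((J+2)A+n2^{J+2}\big).$$
If $N/k$ is large in terms of $n$, then $J$ exists and is large, so the right-hand side is at most $5nk2^J$. Eq. 9 follows from Eq. 8 for run $J$ and from Eq. 3. □

## 4 Application to Polynomial and Analytic Gauges

It remains to construct the populations. In this section, a *polynomial setting* means that $\mathcal X$ is a cube in $\mathbb R^d$ and that $V$ is the space of polynomials of degree at most $D\ge1$, so that $n=\binom{d+D}{d}$.

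### 4.1 Population Size

We use two published results.

- **Sign patterns** [23]. A list of $L\ge d$ real polynomials of degree at most $D$ in $d$ variables takes at most $(C_0DL)^d$ sign vectors in $\{-,0,+\}^L$, where $C_0$ is an absolute constant.
- **Yomdin–Gromov parametrization** [11], in the uniform form of [22, Section 5]. Take a semialgebraic family of subsets of $[-1,1]^n$ of dimension at most $d$. There is a number $B$ such that each member $Y$ is the union of the images of at most $B$ maps $\psi:(0,1)^j\to Y$, with $j\le d$. These maps are $C^2$, and all first and second partial derivatives of their coordinates are bounded by $1$.

**Proposition.** *Eqs. 4 and 5 can be satisfied for every $M$ with:*

*(a) $k\le(33\sqrt{n\kappa})^n$, for any $\mathcal X$ and $V$;*

*(b) $k\le(C_1Dn^2\kappa)^d$ in a polynomial setting, where $C_1$ is an absolute constant;*

*(c) $k\le C_2(d,D)\,\kappa^{d/2}$ in a polynomial setting.*

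**Proof:** Put $u(x)=M^{1/2}\Phi(x)$, so that $u(S(M))$ lies in the unit ball. Call $(z,b)$ a *minimizing pair* if $b$ is a unit vector and $z\in S(M)$ minimizes $\langle b,u\rangle$ over $\mathcal X$. Taking $b=M^{-1/2}a/\|a\|_{M^{-1}}$, we see that Eqs. 4 and 5 ask, for each minimizing pair, for a point $y\in P(M)$ with
$$\|u(y)-u(z)\|\le\frac1{8\sqrt n},\qquad\langle b,u(y)-u(z)\rangle\le\frac1{16\kappa\sqrt n}.\tag{11}$$

**Step 1: general features.** We follow Dudley's method for approximating convex bodies [8]. The points $u(z)-b$, over all minimizing pairs, lie in the ball of radius $2$. Take a maximal $\rho$-separated subset of them, with $\rho=1/(8\sqrt{n\kappa})$. It has at most $(1+4/\rho)^n\le(33\sqrt{n\kappa})^n$ elements. For each element, choose a minimizing pair $(y,b')$ that produces it, and put $y$ in $P(M)$.

Given any minimizing pair $(z,b)$, some chosen pair $(y,b')$ satisfies
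$$\begin{aligned}\rho^2&\ge\|(u(y)-b')-(u(z)-b)\|^2\\&=\|u(y)-u(z)\|^2+\|b-b'\|^2+2\langle b,u(y)-u(z)\rangle+2\langle b',u(z)-u(y)\rangle.\end{aligned}$$
All four terms are nonnegative. So the two quantities in Eq. 11 are at most $\rho$ and $\rho^2/2$ respectively. This proves (a).

**Step 2: counting cells by sign patterns.** Partition $\mathbb R^n$ by a grid of half-open cubes of side $s=1/(16n\kappa)$. For each cube that meets $u(S(M))$, put in $P(M)$ one point of $S(M)$ that is mapped into it. The cubes have diameter $1/(16\kappa\sqrt n)$, so Eq. 11 holds.

For $x\in S(M)$, the cube containing $u(x)$ is determined by the signs of the polynomials $u_i(x)-\ell s$, where $1\le i\le n$, $\ell\in\mathbb Z$ and $|\ell s|\le1$. There are at most $33n^2\kappa$ of them, each of degree at most $D$. The bound on sign patterns proves (b).

**Step 3: using the vanishing gradient.** The sets $Y=u(S(M))$ form a semialgebraic family, indexed by $M$, of dimension at most $d$. Parametrize $Y$ by at most $B=B(d,D)$ maps $\psi$. Put $\rho=1/(8nd\sqrt\kappa)$. In the domain of each map, choose a grid of at most $\lceil1/\rho\rceil^d$ points that is $\rho$-dense for the maximum norm. For each grid point $t'$, put in $P(M)$ a point $y$ with $u(y)=\psi(t')$.

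Let $(z,b)$ be a minimizing pair, and write $u(z)=\psi(t)$. The map $\psi$ takes its values in $u(\mathcal X)$. So $\langle b,\psi\rangle$ attains its minimum at the point $t$ of an open cube, and its gradient vanishes there. This holds even if $z$ is on the boundary of $\mathcal X$. For the nearest grid point $t'$, Taylor's formula gives
$$\|\psi(t')-\psi(t)\|\le\sqrt n\,d\rho,\qquad\langle b,\psi(t')-\psi(t)\rangle\le\tfrac12\sqrt n\,d^2\rho^2.$$
These bounds imply Eq. 11. The population has at most $B(9nd\sqrt\kappa)^d$ points, which proves (c). □

The Main Theorem and part (c) give the announced result.

**Corollary 1.** *Let $f$ satisfy Eq. 3 on $[0,1]^d$, where $g$ is a polynomial of degree at most $D$ with minimum $0$. Given $D$, $\kappa$ and $\varepsilon\in(0,1]$, Alg. 1 returns a point $X$ with $g(X)\le\varepsilon G$ after at most*
$$C(d,D)\,\kappa^{d/2}\log(2/\varepsilon)$$
*evaluations.*

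No condition number or Łojasiewicz constant of $g$ appears in this bound. Such constants enter only when the bound on $g(X)$ is converted into a distance to the zeros of $g$.

### 4.2 Optimality

The next result uses the classical device of hiding the optimum in nested random cells, in the tradition of [21].

**Theorem 2.** *Let $\kappa\ge324d$ and $0<\varepsilon\le1/\kappa$. Consider a randomized algorithm on $[0,1]^d$ that reads exact values and makes fewer than*
$$\frac14\Big(\frac\kappa{324d}\Big)^{d/2}\Big\lfloor\frac{\ln(1/\varepsilon)}{\ln\kappa}\Big\rfloor$$
*evaluations. There are a point $x^*$ and a function $f$ satisfying Eq. 3 with $g(x)=\|x-x^*\|^2$, such that the output satisfies $g(X)\le\varepsilon G$ with probability at most $1/2$.*

**Proof:** Put $m=\lfloor\sqrt{\kappa/(81d)}\rfloor\ge2$, $s_j=(3m)^{-j}$ and $J=\lfloor\ln(1/\varepsilon)/\ln\kappa\rfloor\ge1$.

**Step 1: building a random function.** Let $Q_0=[0,1]^d$. Given the cube $Q_j$ of side $s_j$, split its concentric subcube of side $s_j/3$ into $m^d$ equal half-open cells. Let $Q_{j+1}$ be one of them, chosen uniformly. The cubes $Q_j$ have a single common point $x^*$, whose distance to the complement of $Q_j$ is at least $s_j/3$.

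Set $f=s_j^2$ on $Q_j\setminus Q_{j+1}$, and $f(x^*)=0$. Then
$$\frac{f}{81m^2}\le g\le d\,f,$$
so Eq. 3 holds. Outside $Q_J$ we have
$$g\ge s_J^2/9\ge\tfrac19(9d/\kappa)^J\ge d\varepsilon>\varepsilon G.$$
A successful output must therefore lie in $Q_J$.

**Step 2: counting evaluations.** Fix the random seed, and regard the output as a final query. Given $Q_0,\dots,Q_j$, let $f_j$ be the function equal to $f$ outside $Q_j$ and to $s_j^2$ on $Q_j$. List the $m^d$ cells of $Q_j$ in the order in which the run on $f_j$ first queries them, with the unvisited cells last. Let $U_j$ be the number of cells listed before $Q_{j+1}$.

Conditionally on $Q_0,\dots,Q_j$, the variable $U_j$ is uniform on $\{0,\dots,m^d-1\}$. These cubes determine $U_0,\dots,U_{j-1}$, so the $U_j$ are independent.

The runs on $f$ and $f_j$ coincide up to their first query in $Q_{j+1}$. A successful run thus makes at least $U_j$ evaluations in $Q_j\setminus Q_{j+1}$, for each $j<J$. The sum of these $U_j$ is symmetric about its mean, which is
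$$J\,\frac{m^d-1}2\ge\frac J4\Big(\frac\kappa{324d}\Big)^{d/2}.$$
The probability of success is therefore at most $1/2$. Averaging over the seed, and then fixing a worst $f$, completes the proof. □

### 4.3 Smooth and Analytic Gauges

The gauge does not have to lie in a known finite-dimensional space.

**Corollary 2.** *Let $f$ satisfy Eq. 3 on $[0,1]^d$ for a function $g$ with minimum $0$.*

*(a) One deterministic rank-based algorithm, depending only on $d$, has the following property. If $g$ is real-analytic on a neighborhood of the cube, then $g(X_N)\le e^{-cN}$ for some $c>0$ and all large $N$. The same holds if $g$ is $C^\infty$ on a neighborhood of the cube and has finitely many zeros in the cube, with $g(x)\ge c_0\|x-z\|^m$ for $x$ in the cube near each zero $z$, for some $c_0,m>0$.*

*(b) If $g$ lies in the unit ball of the Hölder space $C^s$, and $s$ and $\kappa$ are known, then $g(X)\le\varepsilon$ is reached from ranks with*
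$$O_{d,s}\big(\kappa^{d/2}(\kappa/\varepsilon)^{d/s}\log(2/\varepsilon)\big)$$
*evaluations.*

For fixed $\kappa$, the exponent $d/s$ in (b) is optimal even when $f=g$ and exact values are available. Indeed, a dip of depth $2\varepsilon$ can be hidden in any one of $\Omega(\varepsilon^{-d/s})$ disjoint cubes [21].

**Proof:** Write $g_1\asymp g_2$ if each function is at most a constant times the other.

**Step 1: reducing finitely many zeros to a polynomial.** Take $g$ as in the $C^\infty$ case of (a), with $m$ an integer. Let $T_z$ be its Taylor polynomial of degree $m$ at a zero $z$. Since
$$|g-T_z|=O(\|x-z\|^{m+1})=o(g),$$
we have $T_z\asymp g$ on the part of the cube in a small ball around $z$. Take these balls disjoint.

For $A$ large, the polynomial $p_z=T_z+A\|x-z\|^{2m}$ is at least $1$ on the rest of the cube, and still satisfies $p_z\asymp g$ in the ball. Hence $p=\prod_zp_z$ satisfies $p\asymp g$ on the whole cube. So Eq. 3 holds with the polynomial gauge $p$ and a larger constant.

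**Step 2: isolating the zeros of an analytic gauge.** Call *rational slice* a set obtained from the cube by fixing some coordinates, possibly none, at rational values. The zeros of an analytic $g$ in a slice form a compact subanalytic set.

If this set is infinite, its projection on some free coordinate is infinite. Being compact and subanalytic, that projection contains an interval [4], and hence a rational number. Fix the coordinate at this number and repeat.

We reach a rational slice on which the zero set is finite and nonempty. There the Łojasiewicz inequality [4] gives the growth condition, so Step 1 applies within the slice.

**Step 3: interleaving.** Enumerate the triples consisting of a rational slice, a degree and an integer value of $\kappa$. For each triple, run the restarted Alg. 1 on that slice. On a slice reduced to a point, simply evaluate that point. Give the $\ell$-th triple a fraction $2^{-\ell}$ of the evaluations, and let $X_N$ be the best point so far.

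By Steps 1 and 2 and Eq. 9, one of these runs produces points at which $g$ decreases geometrically in $N$. By Eq. 3, so does $g(X_N)$. This proves (a).

**Step 4: using approximate gauges.** Put $\eta=\varepsilon/(8\kappa)$. Split the cube into $O((\kappa/\varepsilon)^{d/s})$ subcubes, on each of which $g$ is within $\eta$ of a polynomial of degree at most $\lceil s\rceil$. Let $p$ be this polynomial on a subcube containing a zero of $g$. There $\tilde g=p+2\eta$ satisfies
$$g+\eta\le\tilde g\le g+3\eta\le3(g+\eta).$$
So $\tilde g$ is a polynomial gauge for $f$ on this subcube, with constant $3\kappa$, minimum at most $3\eta$ and maximum at most $2$.

Run Alg. 1 on every subcube, with constant $3\kappa$ and precision $\varepsilon/4$. By Eq. 8, some evaluated point satisfies
$$g(y)\le\tilde g(y)\le6\eta+\varepsilon/(6\kappa)\le\varepsilon/\kappa.$$
By Eq. 3, the best evaluated point has $g(X)\le\varepsilon$. Part (c) of the Proposition bounds the cost, which proves (b). □

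## 5 Discussion and Conclusion

Linear convergence from ranks needs neither round sublevel sets nor any regularity of the objective function. It is enough that the ranking agrees, up to a bounded factor, with a function of minimum $0$ in a known finite-dimensional space. To our knowledge, Corollary 1 is the first guarantee of this kind that is uniform over all polynomials of a given degree and allows an arbitrary factor $\kappa$.

### 5.1 Extensions

**Nonsmooth gauges.** Consider the nonnegative functions $g$ such that $g^m\asymp p$ for some positive integer $m$ and some polynomial $p$. This class contains the absolute values of polynomials. It is closed under sums, products, maxima and positive rational powers. Eq. 3 passes from $g$ to $p$ with another constant, so Corollary 1 covers all such gauges with minimum $0$.

**Noise.** The Main Theorem uses Eq. 3 only for evaluated points. It therefore tolerates adversarial multiplicative noise that changes at each evaluation, provided each returned value lies in $[K'g(x),K''g(x)]$ with $K''/K'\le\kappa$.

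**Constraints.** Step 3 of the Proposition applies unchanged on any known compact semialgebraic domain of dimension $d$, with a constant depending on that domain. The domain may be thin or disconnected.

### 5.2 Limitations

The populations are large. Theorem 2 shows that exponential dependence on $d$ is unavoidable when $\kappa$ is large compared with $d$. We have not optimized the dependence on $D$, and a factor $\log\kappa$ separates our upper and lower bounds. The rate in Corollary 2(a) depends on the function and may be very poor.

We count evaluations only. Sorting takes $O(k\log k)$ comparisons per generation. Building the population of part (b) of the Proposition and solving Eq. 6 are semialgebraic computations [3], whose size is fixed once $d$, $D$ and $\kappa$ are fixed. They are expensive, and our results say nothing about Gaussian sampling.

Finally, the uniform bound relies on the linear structure of $V$. Finite VC-dimension of the sublevel sets, the tool used in [7], cannot replace it. The sublevel sets of $\min(1,\|x-x^*\|^2/\rho^2)$ are balls or the whole domain, yet finding a value below $1$ takes order $\rho^{-d}$ evaluations. Gauges with different growth on two sides of the optimum, such as $\max(x,0)+x^2$, are also outside the polynomial class treated here.
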